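# Modes of the Location-Parameter-Free Likelihood under the Three-Parameter Generalized Exponential Model: Sharp Worst-Case Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

The location-parameter-free method estimates the scale and shape of a three-parameter generalized exponential distribution from the differences between the $n$ observations and their minimum. Its likelihood has been stated to be unimodal in each parameter when the other is fixed, and joint unimodality was left open. This article finds the worst-case order of the number of modes in both settings, for large $n$. The likelihood is always unimodal in the scale. For a fixed scale it has at most $3n-3$ stationary points in the shape, and it can have order $n$ local maxima inside any prescribed interval of shapes above one. For joint estimation, we count peaks separated by a drop of at least $D$ in the log-likelihood, where $7\le D\le\sqrt n$. Their largest possible number has exact order $(n/D)^{1/4}$, and this order is attained by global maximizers.

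***Key words:*** non-regular family; location-invariant statistics; multimodal likelihood; likelihood region; Pick function; equal-weight quadrature

## 1 Introduction

Skewed lifetime data are often described by a model with a scale $\alpha>0$, a shape $\beta>0$ and a location $\gamma$. One such model is the generalized exponential (GE) distribution of Gupta and Kundu (1999), with distribution function $(1-e^{-(x-\gamma)/\alpha})^\beta$ for $x>\gamma$. When $\gamma$ is known, existence and uniqueness of the maximum likelihood estimates are covered by Ghitany et al. (2013). When it is unknown, the likelihood is unbounded for $\beta<1$.

The location-parameter-free (LPF) method avoids this by subtracting the smallest observation from the data. Nagatsuka and Balakrishnan (2012, 2015) developed it for the gamma and Weibull models, and Prajapat et al. (2024) for the GE model. Theorem 2.2 of the last paper states that the LPF likelihood is unimodal in either of $\alpha,\beta$ when the other is fixed. The bivariate question is left open there. The proof infers a single sign change of an integral from a single sign change of its integrand. That step is not valid, because the position of the sign change depends on the variable of integration.

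The purpose of this study is to find how much uniqueness can be guaranteed for all samples. The statement about the scale is true, and we supply a proof. The statement about the shape is false: the largest number of modes has order $n$. In the bivariate problem, the largest number of peaks separated by valleys of depth $D\in[7,\sqrt n]$ has order $(n/D)^{1/4}$. We know of no published bound of either kind. The first lower bound comes from a continuous configuration of data whose likelihood is exactly constant in $\beta$. The second comes from near ties among the smallest observations.

Section 2 presents the results, with the longer proofs deferred to the appendices. Section 3 gives an example that can be checked by hand, and Section 4 concludes.

## 2 The LPF Likelihood and its Modes

Let $n\ge3$. A *sample* is a vector $v$ with $0=v_1<v_2<\dots<v_n$, the ordered data minus their minimum. Put $\lambda=1/\alpha$ and $f(y)=\beta\lambda e^{-\lambda y}(1-e^{-\lambda y})^{\beta-1}$. The LPF likelihood is
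$$\ell_v(\alpha,\beta)=n!\int_0^\infty\prod_{i=1}^n f(u+v_i)\,du. \tag{1}$$
For nonzero $a\in[0,1]^n$ with largest entry $a^*$, define
$$S_a(t)=-\sum_i\ln(1-a_it),\qquad \Lambda_a(\beta)=n\beta^n\int_0^{1/a^*}t^{n-1}e^{-(\beta-1)S_a(t)}dt .$$
With $a_i=e^{-\lambda v_i}$, the substitution $t=e^{-\lambda u}$ gives
$$\ell_v(\alpha,\beta)=(n-1)!\,\lambda^{n-1}\Big(\prod_i a_i\Big)\Lambda_a(\beta). \tag{2}$$
Rescaling $a$ multiplies $\Lambda_a$ by a constant. Hence, for any given $\alpha$, every $a$ with distinct positive entries corresponds to a sample.

Throughout, $c$ and $C$ are positive constants, independent of $n$, that may change from line to line. We write $G$ for a gamma variable with shape $n$ and unit scale. Chernoff's bound reads
$$P(G\le nT)\le(Te^{1-T})^n\le e^{-n(1-T)^2/2},\qquad 0<T\le1. \tag{3}$$

### 2.1 One Parameter Fixed

**Proposition 2.1.** *For every sample and every $\beta>0$, the function $\ell_v(\cdot,\beta)$ has exactly one stationary point. It is the global maximum and satisfies $(n-1)\min(\beta,1)\le\lambda\sum v_i\le n^2$.*

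*Proof.* See Appendix A. ∎

**Theorem 2.1.** *For every sample and every $\alpha>0$, the function $\ell_v(\alpha,\cdot)$ has at most $3n-3$ stationary points.*

*Proof.* Let $P(t)=\prod(1-a_it)$, $Q=-P'$ and $R=(n-1)Q-tQ'$. The $n-1$ roots of $Q$ exceed $1$, so $Q$ and $R$ are positive on $[0,1]$. Also $\deg R\le n-2$.

Use $s=S_a(t)$ as the variable of integration, and put $q(s)=t^{n-1}/(s^{n-1}Q(t))$. Then $\Lambda_a(\beta)=n\int_0^\infty x^{n-1}e^{-x}q(x/\beta)\,dx$. Since $q'$ is bounded,
$$\Lambda_a'(\beta)=-n\beta^{n-1}\int_0^\infty e^{-\beta s}s^nq'(s)\,ds .$$
A Laplace transform has at most as many real zeros as the transformed function has sign changes (Pólya and Szegő, 1976, Part V). Now
$$\frac{d\ln q}{dt}=\frac R{tQ}-\frac{(n-1)Q}{PS_a},$$
so $q'$ vanishes exactly where $Z=S_a-(n-1)tQ^2/(PR)$ does. We have
$$\frac{(PR)^2}{Q}Z'=PR^2-(n-1)\{(Q+2tQ')PR-tQ(PR)'\}.$$
This polynomial has degree at most $3n-3$, and it is nonzero because $S_a$ is not rational. As $Z(0)=0$, Rolle's theorem leaves at most $3n-3$ zeros of $Z$ in $(0,1)$. ∎

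The order $n$ cannot be lowered, even on a short interval.

**Theorem 2.2.** *Let $I=[\beta_0,\beta_1]$ with $1<\beta_0<\beta_1<\infty$. There is $c_I>0$ such that, for all large $n$ and every $\alpha>0$, a nonempty open set of samples has both of the following properties:*

1. *$\ell_v(\alpha,\cdot)$ has at least $c_In$ strict local maxima in $I$;*
2. *$|\ell_v(\alpha,\beta)/\ell_v(\alpha,\beta')-1|\le e^{-c_In}$ for all $\beta,\beta'\in I$.*

Define $S_*$ on $[0,1)$ by $P(G\le S_*(t))=t^n$. For every $\beta>0$,
$$\pi_\beta(dt)=n\beta^nt^{n-1}e^{-(\beta-1)S_*(t)}dt \tag{4}$$
is a probability measure under which $S_*$ is distributed as $G/\beta$. Thus $S_a=S_*$ would make the likelihood constant. The next two lemmas show that this identity can be met by a measure and approximated by $n$ points. Let $\nu$ be the arcsine law on $[0,1]$.

**Lemma 2.1.** *There is an absolute $c_0\in(0,1/2)$ such that, for all large $n$, some probability measure $\mu\ge c_0\nu$ on $[0,1]$ satisfies*
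$$S_*(t)=-n\int\ln(1-at)\,\mu(da).$$

**Lemma 2.2.** *Let $\mu\ge c_0\nu$ be a probability measure on $[0,1]$. For all large $n$ there are $a_1,\dots,a_n\in[0,1]$ with $\sum_i a_i^j=n\int a^jd\mu$ for all $j\le cn$. They can be chosen so that every subinterval of $[0,1]$ of length $C/n$ contains one of them. The constants depend only on $c_0$.*

Both are proved in Appendix B. As $n\to\infty$, $S_*/n$ tends to $-W(-t/e)$, where $W$ is Lambert's function. Integral representations of this limit are known (Kalugin et al., 2011), but we need one for finite $n$ with a uniform density bound. Apart from the spacing statement, Lemma 2.2 is essentially due to Kane (2015) and Gilboa and Peled (2017, Corollary 4.2). Our proof follows the method of Bondarenko et al. (2013).

*Proof of Theorem 2.2.* Constants may depend on $I$. Choose $T_0\in(0,1)$ with $\kappa=\max_I\beta e^{-(\beta-1)T_0}<1$, and put $\rho=T_0e^{1-T_0}<1$. By (3), $S_*(\rho)\ge nT_0$. Take $a$ from the two lemmas. Comparing Taylor series gives
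$$|S_a-S_*|\le Cn\rho^{cn}\quad\text{on }[0,\rho]. \tag{5}$$

**Step 1: the desired perturbation.** Let $d=2\lfloor\varepsilon n\rfloor$, where $\varepsilon>0$ is chosen last. Let $p(x)=\sum p_jx^j$ be the Chebyshev polynomial of degree $d$ transferred to $[1/\beta_1,1/\beta_0]$, so that $\sum|p_j|\le C^d$. Put
$$\phi(t)=\sum_{j=0}^d p_j\frac{(S_*(t)/n)^{j+1}}{E(G/n)^{j+1}}.$$
We have $1\le E(G/n)^j\le2^j$ for $j\le n$. Hence, for $\beta\in I$,
$$\int\phi\,d\pi_\beta=p(1/\beta)/\beta,\qquad\int\phi^2d\pi_\beta\le C^d. \tag{6}$$
Fix $r\in(\rho,1)$. By Lemma 2.1, $\phi(t)/t$ is analytic and bounded by $C^d$ on $|t|\le r$.

**Step 2: realizing it.** Fix $\delta\in(0,1/2)$ with $\vartheta=\rho(1+\delta)/\{r(1-\delta)\}<1$. Let $M=Ad$, with $A$ a large integer constant. For small $\varepsilon$, we can select $M$ entries of $a$ in $[\delta/2,\delta]$ with gaps at least $\delta/(4M)$. Label them $a_1<\dots<a_M$.

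Let $\Pi(t)=\prod_{l\le M}(1-a_lt)$, and let $R$ be the Taylor polynomial of degree $M-1$ of $\Pi(t)\phi(t)/t$. For $A$ large, Cauchy's estimates give
$$|\phi-tR/\Pi|\le C^d\vartheta^M\le2^{-d}\quad\text{on }[0,\rho].$$
By partial fractions,
$$\frac{tR}{\Pi}=\sum_{l\le M}\frac{\xi_lt}{1-a_lt},\qquad \xi_l=\frac{a_l^{M-1}R(1/a_l)}{\prod_{k\ne l}(a_l-a_k)}.$$
In modulus, the numerator of $\xi_l$ is at most $C^M$, and the denominator is at least $(\delta/4M)^{M-1}(l-1)!(M-l)!\ge C^{-M}$. So there is $C_1\ge2$, independent of $\varepsilon$, with $\sum|\xi_l|\le C_1^d$ and $|\phi|\le C_1^d$ on $[0,\rho]$.

Put $\eta=C_1^{-3d}$ and replace $a_l$ by $a_l+\eta\xi_l$ for $l\le M$. On $[0,\rho]$ this changes $S_a$ by $\eta tR/\Pi+O(\eta^2C_1^{2d})$. For small $\varepsilon$, (5) therefore yields
$$S_a=S_*+\eta\phi+o(\eta)\quad\text{uniformly on }[0,\rho].$$

**Step 3: the likelihood.** Since $a^*\ge1-C/n$ and $S_a$ is increasing, the range $t>\rho$ contributes at most $C\kappa^n$ to $\Lambda_a$. Likewise $\pi_\beta(t>\rho)\le\kappa^n$, so (6) gives $\int_{t>\rho}|\phi|\,d\pi_\beta\le C^d\kappa^{n/2}$. For small $\varepsilon$, the first two bounds are $o(\eta)$ and the third is $o(1)$. Expanding the exponential on $[0,\rho]$, we obtain
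$$\Lambda_a(\beta)=1-\eta(1-1/\beta)\,p(1/\beta)+o(\eta)\quad\text{uniformly on }I.$$
Thus $\Lambda_a-1$ alternates in sign at the $d+1$ extrema of $p$ and is negative at both ends of $I$. This gives $d/2$ local maxima, and $|\Lambda_a-1|<2\eta$ on $I$.

These strict inequalities survive small changes of $a$, so its entries can be made distinct and positive. The result follows from (2), the maxima being strict by Theorem 2.1. ∎

### 2.2 Joint Estimation

The modes just constructed are very shallow. For joint estimation we count those that a likelihood region can distinguish. Let $N_D(v)$ be the supremum, over levels $h$, of the number of connected components of
$$\{(\alpha,\beta):\ln\ell_v(\alpha,\beta)>h-D\}$$
on which $\ln\ell_v$ reaches $h$. By Proposition 2.1, the $\alpha$-sections of this open set are intervals. Hence $N_D(v)$ equals the same count for the continuous profile
$$F(\beta)=\max_\alpha\ln\{\ell_v(\alpha,\beta)/n!\}.$$

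**Theorem 2.3.** *There is an absolute $c>0$ with the following property. For all large $n$ and all $D\in[7,\sqrt n]$, some sample has at least $c(n/D)^{1/4}$ global maximizers of $\ell_v$ on $(0,\infty)^2$ that lie in different components of $\{\ell_v>e^{-D}\max\ell_v\}$.*

*Proof.* See Appendix C. ∎

**Theorem 2.4.** *There is an absolute $C$ such that, for all large $n$, all samples and all $D\ge7$,*
$$N_D(v)\le C(n/D)^{1/4}+C(\ln n)^8 .$$

*Proof.* See Appendix D. ∎

**Corollary 2.4.1.** *For large $n$, $\max_vN_D(v)$ has exact order $(n/D)^{1/4}$, uniformly in $7\le D\le\sqrt n$.*

**Remark 2.1.** By continuity, $N_{D-1}\ge c(n/D)^{1/4}$ on a neighbourhood of the sample in Theorem 2.3. This neighbourhood and the open set in Theorem 2.2 have positive probability under every GE distribution. The probabilities may be very small, so the results do not conflict with consistency.

## 3 Illustrative Example

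Take $n=10$, $\alpha=1$, $v_2=10^{-12}$ and $v_3=\dots=v_{10}=\ln4$. Then $\Lambda_a(0+)=0$ and $\Lambda_a(1)=1$. Restricting the integral to $x=1-t\in[10^{-12},10^{-2}]$ gives
$$\Lambda_a(1/4)\ge10\cdot4^{-10}\cdot0.9\cdot2^{-3/4}\int_{10^{-12}}^{10^{-2}}x^{-3/2}dx>10 .$$
So there is a local maximum in $(0,1)$.

With $p_k=\sum a_i^k$, the substitution $t=x/\beta$ gives
$$\Lambda_a(\beta)=\frac{n!}{p_1^n}\Big\{1+\frac n\beta\Big(1-\frac{(n+1)p_2}{2p_1^2}\Big)+O(\beta^{-2})\Big\},\qquad\beta\to\infty.$$
Here $p_1\approx4$ and $p_2\approx2.5$, so $\Lambda_a$ approaches a limit near $3.46$ from above. There is therefore a second local maximum in $(1,\infty)$. Both persist when the tied values are moved slightly apart.

## 4 Summary

The LPF likelihood of the GE model is unimodal in the scale for every sample. In the worst case it has order $n$ modes in the shape. Jointly it has, in the worst case, order $(n/D)^{1/4}$ peaks separated by valleys of depth $D\in[7,\sqrt n]$. A uniqueness theorem for the LPF estimator must therefore exclude some samples or restrict the parameters. We have not determined the largest number of joint local maxima when no depth is required.

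## A Proof of Proposition 2.1

Put $b=1-\beta$, $s=\lambda u=e^\sigma$, $\lambda=e^\tau$, $y_i=s+\lambda v_i$ and $x_i=s/y_i$, so that $x_1=1$. Let $S=-\sum\ln(1-e^{-y_i})$ and $H=\sigma-\sum y_i+bS$. Then
$$L(\tau,\beta):=\ln(\ell_v/n!)=n\ln\beta+(n-1)\tau+\ln\int e^Hd\sigma .$$
Expectations refer to the density proportional to $e^H$, and the subscripts $\sigma,\tau,\beta$ denote derivatives.

Let $\varphi(y)=y/(e^y-1)$ and $\psi=\varphi-y\varphi'=(y/2)^2/\sinh^2(y/2)$. Then $-1/2\le\varphi'<0$ and $1-y/2\le\varphi\le\psi\le1$. Write $\varphi_i,\psi_i$ for the values at $y_i$. With $X=-S_\tau=\sum(1-x_i)\varphi_i\in[0,n-1]$,
$$L_\tau=n-1-\lambda\sum v_i-bEX. \tag{7}$$

**The case $\beta>1$.** Integration by parts in $s$ gives $(\beta-1)E\sum(e^{y_i}-1)^{-1}=n$. Also
$$X\le\sum\lambda v_ie^{-\lambda v_i}/(e^s-1)\le(n-1)/(e^s-1).$$
So $0\le-bEX\le n(n-1)$, and (7) gives a maximizer with the stated bounds. The function $\exp(-\sum y_i+bS)$ is log-concave in $(s,\lambda)$, and marginals of log-concave functions are log-concave (Prékopa, 1973). Thus $L$ is strictly concave in $\lambda$.

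**The case $\beta\le1$.** Existence and the bounds follow directly from (7). Put
$$M=1-H_\sigma=ns+b\sum x_i\varphi_i,\qquad W=b\sum x_i(1-x_i)\psi_i .$$
Differentiation gives $bX_\sigma=-W$, $X_\tau=X-\sum(1-x_i)^2\psi_i$ and
$$M_\sigma=ns+b\sum\{x_i(1-x_i)\varphi_i+x_i^2y_i\varphi_i'\}=ns+W+bs\sum\varphi_i'.$$
Hence
$$W+ns/2\le M_\sigma\le M. \tag{8}$$
Moreover, $W\le b\sum_{i\ge2}x_i\varphi_i+(n-1)s/2\le M-b$. Since $EH_\sigma=0$, we have $EM=1$ and $EW\le\beta$.

For strictly concave $H$, the inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}g\le E(g_\sigma^2/|H_{\sigma\sigma}|)$. Therefore
$$\operatorname{Var}(bX)\le E(W^2/M_\sigma)\le\beta. \tag{9}$$
Wherever $L_\tau=0$, it follows that
$$L_{\tau\tau}=-(n-1)+bE\sum(1-x_i)^2\psi_i+\operatorname{Var}(bX)\le-(n-2)\beta<0. \tag{10}$$
Every stationary point is thus a strict maximum, so there is only one. ∎

## B Proofs of Lemmas 2.1 and 2.2

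### B.1 Proof of Lemma 2.1

Write $S=S_*$, $m=n-1$ and $g(z)=z^me^{-z}/m!$.

**Step 1: the representation.** The map $z\mapsto z\{\int_0^1e^{-zr}d(r^n)/n!\}^{1/n}$ is analytic with positive derivative and sends $\mathbb R$ onto $(-\infty,1)$. Its inverse extends $S$ and satisfies $\int_0^Sg=t^n$. Put $Y=tS'/n=t^n/g(S)$. Since $dg(S)/dt=(m/S-1)nt^{n-1}$,
$$\frac1{Y(t)}=\int_0^1\Big(\frac m{S(rt)}-1\Big)d(r^n). \tag{11}$$

Continue $S$ along a ray from $0$ into the upper half-plane for as long as it is analytic with $\operatorname{Im}S>0$. By (11), $-|t|^n\operatorname{Im}(1/Y)$ is positive and increasing along the ray. So $\operatorname{Im}Y>0$, $\operatorname{Im}S$ increases, and $Y$ is bounded near any finite endpoint. At such an endpoint $S$ has a limit in the upper half-plane, where $g\ne0$, and the inverse function theorem continues it further.

Thus $S$ and $Y$ are analytic on $\mathbb C\setminus[1,\infty)$, and $Y$ maps the upper half-plane into itself, that is, $Y$ is a Pick function. As $Y(0)=0$, the Nevanlinna representation takes the form
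$$Y(t)=kt+\int_{(0,1]}\frac{at}{1-at}\,\mu(da),\qquad k\ge0,\ \mu\ge0 .$$
For $t<0$, (11) gives $|Y|\le1$. So $k=0$ and $\mu$ has mass at most one. Placing any missing mass at $0$ and integrating gives the formula for $S$. By Stieltjes inversion, the bound $\mu\ge c_0\nu$ follows once we prove
$$\operatorname{Im}Y(t+i0)\ge c/\sqrt{t-1},\qquad t>1. \tag{12}$$

**Step 2: boundary values.** In the upper half-plane, $0<\operatorname{Im}S<n\pi$. At the two ends of this strip, $\int_0^zg$ tends to $1$ and to $\infty$. Hence $S$ is bounded near each $t>1$. Its cluster set there is connected and discrete, so it is a single point, which is nonzero. Therefore $S$ continues analytically across $(1,\infty)$ from above.

For these boundary values put $U=S/m$, $y=\operatorname{Im}U$ and $x=\ln t$. Then $my=n\pi\mu((1/t,1])$ is nondecreasing in $t$. It is positive because $S(1-)=\infty$.

The identity $\arg Y=n\arg t-m\arg S+\operatorname{Im}S$ holds near $0$, hence throughout the upper half-plane. On the boundary it gives
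$$y-\pi/m\le\arg U\le y. \tag{13}$$
In particular $|U|\ge1$, and $\operatorname{Re}U\ge y\cot y\ge1-y$ when $y\le1$.

By Fatou's lemma, $\operatorname{Re}S\to\infty$ as $t\to1$, so $g(S)\to0$. Integrating from $1$ gives $1/Y=t^{-n}\int_1^t(1/U-1)\,d(r^n)$. Consequently $|1/Y|\le2$, and by the Cauchy–Schwarz inequality,
$$\frac1{\operatorname{Im}Y}\le t^{-n}\int_1^t\frac{|U-1|^2}{y}\,d(r^n). \tag{14}$$

Let $1/n\le x\le1$. Then $S(e^{-x})\le n$, because $P(G\le n)\ge1/e$. Also $S(e^{-2x})\ge n(1-2\sqrt x)$ by (3). So
$$2\sqrt x\ge\int\ln\frac{1-ae^{-2x}}{1-ae^{-x}}\,d\mu\ge c\,\mu([e^{-x},1]).$$
Since $y$ is bounded, $y\le C\sqrt x$ for all $x\ge1/n$.

**Step 3: the range $x\le1/n$.** Here $y\le Cn^{-1/2}$ and $\operatorname{Re}U\ge1/2$. Put $h=t^n-1\le e-1$. Then
$$h=-\operatorname{Re}\int_{m\operatorname{Re}U}^\infty g(s+imy)\,ds .$$
The integrand has argument $-\omega(s)$, where $\omega(s)=m\{y-\arctan(my/s)\}$. This function increases, and by (13) it starts nonnegative. The inequality $\arctan z\ge z-z^3/3$ gives $\omega(s)\le y(s-m)_++Cmy^3$.

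So the real part of the integrand can be negative only for $s\ge m+1/y$. There its modulus is at most $(1+y^2)^{m/2}g(s)\le Cg(s)$. With $z=\max\{m(\operatorname{Re}U-1),1/y\}$, a sixth moment bound gives
$$h\le CP(G-m\ge z)\le Cn^3/z^6 .$$
Thus $y\ge cn^{-1/2}h^{1/6}$ and $|U-1|\le Cn^{-1/2}h^{-1/6}$. The integrand of (14) is at most $C(nh)^{-1/2}$. Hence $1/\operatorname{Im}Y\le C\sqrt{h/n}\le C\sqrt{t-1}$.

**Step 4: the range $x\ge1/n$.** By Step 3 and monotonicity, $y\ge cn^{-1/2}$. Then (13) gives $\operatorname{Re}U\le y/(y-\pi/m)\le1+Cy$. Also $e^{-m\operatorname{Re}U}\le|g(S)|\le2t^n$, so $\operatorname{Re}U\ge-2x-1$. Together with $\operatorname{Re}U\ge1-y$ for $y\le1$, these bounds give $|U-1|\le Cy(1+x)$.

The integrand of (14) is therefore at most $C\sqrt x(1+x)^2\le C\sqrt{e^x-1}$ in this range. The range of Step 3 contributes at most $Cn^{-1/2}$ to the integral. This proves (12). ∎

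### B.2 Proof of Lemma 2.2

Substitute $a=\cos^2(\theta/2)$, so that $\nu$ is uniform on $[0,\pi]$. Put $N=\lfloor c_0n\rfloor$, $\Delta=\pi/N$ and $k=\lfloor N/300\rfloor$. Let $V$ be the space of cosine polynomials $p$ of degree at most $k$ with $\int p\,d\mu=0$, normed by $\|p\|=\int_0^\pi|p'|$.

Set $\theta_i=(i-\frac12)\Delta$ for $i\le N$. Split $n\mu-N\nu$ into $n-N$ unit masses carried by intervals with disjoint interiors, and choose one further $\theta_i$ in each. Then $|\sum_ip(\theta_i)|\le2\|p\|$ on $V$. Define
$$\theta_i(p)=\theta_i+8\Delta\frac{p'(\theta_i)}{|p'(\theta_i)|+1/20}\quad(i\le N),\qquad\theta_i(p)=\theta_i\quad(i>N).$$

Let $\|p\|=1$. Bernstein's $L^1$ inequality gives $\int_0^\pi|p''|\le k$, so $\Delta\sum_{i\le N}|p'(\theta_i)|\ge1-k\Delta$. The intervals $[\theta_i-8\Delta,\theta_i+8\Delta]$, $i\le N$, lie in one period and cover each point at most 17 times. By Taylor's formula,
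$$\sum_ip(\theta_i(p))\ge-2+8(1-k\Delta-\pi/20-34k\Delta)>0 .$$
Consider the continuous map sending $p$ to the functional $q\mapsto\sum_iq(\theta_i(p))$ on $V$. On the unit sphere this functional is positive at $p$, so by Brouwer's theorem it vanishes for some $p$. The corresponding nodes have the required moments. The spacing holds because each of the first $N$ nodes moves by at most $8\Delta$. ∎

## C Proof of Theorem 2.3

We choose three absolute constants in turn: a large integer $A\ge8$, a large even integer $R$, and a small $\varepsilon>0$. Let $J$ be the largest multiple of $R$ not exceeding $\varepsilon(n/D)^{1/4}$. Put
$$\Theta=n/J^4\ge D/\varepsilon^4,\qquad K=AJ,\qquad N=n-K,\qquad b=1-\beta .$$
As $D\le\sqrt n$, we have $\ln n=o(K)$ and $K=o(n/J^2)$.

**Step 1: the large observations.** Take $v_{K+i}=w_i=-\ln(1-i/(N+1))$ for $i\le N$. Their sum $W=\sum_{j\le N}j\ln(1+1/j)$ lies in $[N-\ln n,N]$. For $0\le b<1$ define
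$$B(b)=\max_\lambda\Big\{(K-1)\ln\beta+K\beta\ln\lambda+\sum_i\ln f(w_i)\Big\}.$$
With $\varphi,\psi$ as in Appendix A, the derivative in $\ln\lambda$ is $N+K\beta-\lambda W-b\sum\varphi(\lambda w_i)$. It is decreasing, and its root satisfies $n\beta\le\lambda W\le n$. At the root, the second derivative is $-(N+K\beta)+b\sum\psi(\lambda w_i)\le-n\beta$. Hence
$$-\frac n{\beta^2}\le B''(b)\le-\frac{n-1}{\beta^2}+\frac{\{K+\sum\varphi(\lambda w_i)\}^2}{n\beta}\le-cn. \tag{15}$$
The last inequality is immediate for $\beta\le1/2$. For $\beta\ge1/2$ it holds because $\lambda\ge1/2$ and at least a quarter of the $w_i$ exceed $1$.

At $b=0$ the maximizer is $n/W=1+O(K/n)$. Since $\sum\ln(1-e^{-w_i})=-W$, we get $B(0)=-n+O(K)$ and $B'(0)=O(K)$.

Let $T$ be the tangent line to $B$ at $1/(2J)$, and put $h_0=T(1/K)$. By (15), $-T'$ has order $n/J$ and $T(0)\ge B(0)+cn/J^2$. Fix $A$ so large that
$$h_0\ge B(0)+cn/J^2. \tag{16}$$

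**Step 2: the small observations.** Divide $[J,2J]$ into $r=J/R$ blocks of length $R$. We also use the word *block* for their images under $j\mapsto b=1/j$. For $\theta\in[0,2]^r$, let $z_j$ equal $-1$ at the ends of block $i$ and $\theta_i-1$ at its midpoint, and be linear in between.

Let $\Phi$ be continuous and piecewise linear on $[0,1)$, with knots $1/K$ and $1/j$ for $J\le j\le2J$. It is zero on $[0,1/K]$, has slope $-B'(1/J)$ on $[1/J,1)$, and satisfies
$$\Phi(1/j)=h_0-B(1/j)+\Theta z_j,\qquad J\le j\le2J .$$
Without the terms $\Theta z_j$, the slope on $[1/K,1/(2J)]$ would be $-T'$. By (15), it would then increase by an amount of order $n/J^2=\Theta J^2$ at each later knot. The terms $\Theta z_j$ alter the slopes by $O(\Theta J^2/R+\Theta J)$. So for large $R$,
$$\Phi(b)=\sum_{j=2}^Kd_j(jb-1)_+ ,$$
where $d_j$ is positive of order $\Theta J$ for $J\le j\le2J$, $d_K$ is positive of order $n/J^2$, and the other $d_j$ vanish. Define
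$$L_i=\sum_{j\ge i}d_j,\qquad v_i=(1+i/K)e^{-L_i}\qquad(2\le i\le K).$$
Since $v_K\le2e^{-c\sqrt n}<w_1$, this is a sample. It depends continuously on $\theta$.

We record the size of $B+\Phi$. On $[1/K,1/(2J)]$,
$$B+\Phi=h_0-(T-B)-\Theta\,\frac{b-1/K}{1/(2J)-1/K}.$$
Between consecutive knots in a block, $B$ exceeds its chord by at most $\Theta/4$. With (15) and (16), these facts give:

- $B+\Phi\le h_0-cn/J^2$ for $b\le1/(4J)$;
- $B+\Phi\le h_0-\Theta/3$ at all other points outside the blocks, and on block $i$ when $\theta_i=0$;
- $B+\Phi=h_0-\Theta$ at the ends of the blocks;
- $B+\Phi=h_0+\Theta$ at the middle knot of block $i$ when $\theta_i=2$.

**Step 3: the likelihood for $\beta\le1$.** Set $L_1=\infty$, $L_{K+1}=0$ and $\chi(L)=-L+b\sum_{i\le K}\min(L,L_i)$ for $L\ge0$. This concave function has slope $jb-1$ on $(L_{j+1},L_j)$, so its maximum is $\Phi(b)$.

The density $f$ is decreasing, and
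$$\beta\lambda^\beta y^{-b}e^{-\lambda y}\le f(y)\le\beta\lambda^\beta y^{-b}.$$
In (1), use $f(u+w_i)\le f(w_i)$. For $u=e^{-L}\le1$ and $i\le K$, use $u+v_i\ge e^{-\min(L,L_i)}$. For $u>1$, bound the factors with $2\le i\le K$ by $\beta\lambda^\beta$, and use $\int f=1$. By Proposition 2.1 the maximizing $\lambda$ is at least $\beta$, so $\lambda^{-\beta}\le2$. We obtain
$$e^{F}\le e^{B}\Big(\beta\int_0^\infty e^{\chi}dL+2\Big).$$
The unbounded piece contributes at most $e^\Phi/\beta$ to the integral, and $L_2\le Cn$. Thus $F\le B+\Phi+C\ln n$ for all $b\in[0,1)$.

Suppose now that $b\ge1/(4J)$. The pieces with $|jb-1|\ge b/2$ contribute at most $(2/b)\int|\chi'|e^\chi\le16Je^\Phi$. There is at most one other piece, and it has $j<K$. It is either the unbounded piece or has length at most $C\Theta J$. Hence
$$F\le B+\Phi+\ln(\Theta J)+C\qquad(b\ge1/(4J)). \tag{17}$$

For a lower bound, let $b=1/j$ with $J\le j\le2J$, and use the $\lambda\le2$ that defines $B$. Integrate only over $L\in(L_{j+1},L_j)$, where $\chi=\Phi$. There $u+v_i\le3e^{-\min(L,L_i)}$ for $i\le K$, which costs a factor at most $3^{Kb}\le3^A$. Also $\sum|\ln f(u+w_i)-\ln f(w_i)|\le Cn^2u=o(1)$. Therefore, at these knots,
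$$F\ge B+\Phi+\ln(\Theta J)-C. \tag{18}$$
The constants in (17) and (18) do not depend on $\varepsilon$.

**Step 4: the likelihood for $\beta\ge1$.** Now $f$ is log-concave. With $M=\sup f$,
$$\ell_v/n!\le M^{K-1}\sup_u\prod_if(u+w_i).$$
A log-concave density with mode $y_0$ satisfies $f(y)\le Me^{1-M|y-y_0|}$. Also $\sum|w_i-y|\ge cn$ for every $y$. So $\ell_v/n!\le M^{n-1}e^{n-cMn}$, which is at most $e^{-n}$ when $M$ exceeds an absolute constant.

For smaller $M$, unimodality gives
$$\sum_{i<N}(w_{i+1}-w_i)\min\{f(u+w_i),f(u+w_{i+1})\}\le1 .$$
These minima list all the values $f(u+w_i)$ except a largest one, and $w_{i+1}-w_i\ge1/(N+1-i)$. The arithmetic–geometric mean inequality gives $\prod f(u+w_i)\le M\,N!/(N-1)^{N-1}$. In both cases $F\le-n+CK$, which is less than $h_0$ by (16).

**Step 5: equalizing the peaks.** Put $h=h_0+\ln(\Theta J)$. Choose $\varepsilon$ so that $\Theta\ge\max(4C,2D)$, with $C$ from (17) and (18). Then $F<h$ outside the blocks, and $F\le h-D$ at their ends.

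The maximum of $F$ on block $i$ is continuous in $\theta$. It is below $h$ when $\theta_i=0$ and above $h$ when $\theta_i=2$. By the Poincaré–Miranda theorem, some $\theta$ makes all $r$ block maxima equal to $h$. These are global maxima in different components, and $r\ge c(n/D)^{1/4}$. ∎

## D Proof of Theorem 2.4

Fix $h$. In each component of $\{F>h-D\}$ on which $F$ reaches $h$, mark one point with $F\ge h$. We count the marks in three ranges.

### D.1 The range $\beta<1$

We use the notation of Appendix A. Put $\Delta=\min_{j\ge1}|b-1/j|$. We first show that
$$\operatorname{Var}S\le C/\Delta^2. \tag{19}$$
By (8), we have $|M-b\sum x_i|\le ns\le2M_\sigma$ and $b\sum x_i(1-x_i)\le W+ns/2\le M_\sigma$. Each $x_i$ is within $2x_i(1-x_i)$ of an integer, so $\operatorname{dist}(M,b\mathbb Z)\le4M_\sigma$. Consequently
$$|H_\sigma|+4|H_{\sigma\sigma}|\ge\epsilon:=\operatorname{dist}(1,b\mathbb Z)\ge\Delta/(2b).$$
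As $H$ is concave, the interval $\{|H_\sigma|\le\epsilon/2\}$ has length at most $8$. Outside it the density decays at rate at least $\epsilon/2$. Thus $\operatorname{Var}\sigma\le C/\epsilon^2$.

Integration by parts and (8) give $EM^2=1+EM_\sigma\le2$, and $|S_\sigma|\le M/b$. Every log-concave law on the line satisfies $\operatorname{Var}g\le C\operatorname{Var}(\sigma)\,Eg_\sigma^2$ (Bobkov, 1999). Taking $g=S$ proves (19).

By (10), $F$ is smooth on $(0,1)$, with $F''=L_{\beta\beta}+L_{\tau\beta}^2/|L_{\tau\tau}|$. Here $L_{\beta\beta}=-n/\beta^2+\operatorname{Var}S$ and $L_{\tau\beta}=EX+\operatorname{Cov}(bX,S)$. So (9) and (10) give
$$-\frac n{\beta^2}\le F''\le-\frac n{\beta^2}+\operatorname{Var}S+\frac{(EX+\sqrt{\beta\operatorname{Var}S})^2}{(n-2)\beta}. \tag{20}$$

At a stationary point of $F$ we have $ES=n/\beta$, and this implies $\beta(EX)^2\le(1-c)n^2$. Indeed, the claim is clear for $\beta\le1/2$. Otherwise $ES\le2n$, so by Markov's inequality the expected number of $y_i\ge e^{-4}$ is at least $n/2$, and $EX\le(1-c)n$.

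By (20), a local minimum of $F$ therefore requires $\operatorname{Var}S\ge cn/\beta^2$. By (19), it has $\Delta\le C\beta/\sqrt n$. So it lies within $C/\sqrt n$ of some point $1-1/j$ with $j\ge2$.

Between consecutive marks choose a local minimum with $F\le h-D$. Between two such minima $F$ reaches $h$, so the lower bound in (20) keeps them at least $c\sqrt{D/n}$ apart.

Let $J=\lceil(n/D)^{1/4}\rceil$. At most $C$ of these minima lie near each point $1-1/j$ with $j\le J$. At most $1+C\sqrt{n/D}/J$ lie in $[1-1/J,1)$. The number of marks in $(0,1)$ is thus at most $CJ$.

### D.2 The range $\beta\ge n^4$

Substitute $t=x/\beta$ in $\Lambda_a$, and let $p_1=\sum a_i\ge1$. Use $\ln(1-w)\le-w$ for an upper bound. For a lower bound, restrict to $x\le4n$ and use $\ln(1-w)\ge-w-w^2$. This gives
$$\tfrac34e^{-16n^3/\beta}\le\Lambda_a(\beta)\,p_1^n/n!\le\{\beta/(\beta-1)\}^n .$$
By (2), $F$ varies by less than $1$ on this range, which therefore contains at most one mark.

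### D.3 The range $1\le\beta\le n^4$

Rescaling the sample adds a constant to $F$, so assume $\sum v_i=n-1$. By Proposition 2.1, only $\lambda\in[1,2n]$ matters. Write $\ell_v/n!=\int_0^1e^{\Psi}dt$, where
$$\Psi=n\ln\beta+(n-1)\{\ln(\lambda t)-\lambda\}+(\beta-1)\sum\ln(1-te^{-\lambda v_i}).$$
This function is concave in $t$. Its maximizer $t_0$ is at least $n^{-5}$, since $\Psi_t\ge(n-1)/t-n^5/(1-t)$.

The interval $\{\Psi\ge\Psi(t_0)-1\}$ contains $[(1-1/n)t_0,t_0]$, so its length $w$ is at least $n^{-6}$. By concavity, $\int e^\Psi\le2we^{\Psi(t_0)}$. Define
$$F_1(\beta)=\max\big[\ln z+\min\{\Psi(t,\lambda,\beta),\Psi(t+z,\lambda,\beta)\}\big].$$
The maximum is over $\lambda\in[1,2n]$, powers of two $z\in[n^{-7},1]$, and $t,t+z\in[n^{-7},1-n^{-7}]$. Concavity gives $F_1\le F$. Taking $w/6<z\le w/3$, with $[t,t+z]$ in the middle third of the interval above, gives $F_1\ge F-4$.

Cover the range of $t$ by $O(\ln n)$ closed intervals, each no longer than a quarter of its distance from $\{0,1\}$. Cover the ranges of $\lambda$ and $\beta$ likewise, using the distance from $0$. For each resulting box, consider the concentric polydisc whose radii are its side lengths. There $\Psi$ is analytic and bounded by $n^C$, because $|e^{-\lambda v_i}|\le1$ when $\operatorname{Re}\lambda>0$. So a Taylor polynomial of degree $O(\ln n)$ approximates $\Psi$ within $1$ on the box.

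Define $F_2$ like $F_1$, using these polynomials and maximizing also over the boxes containing the two points. Then $F-5\le F_2\le F+1$. The set $\{F_2\ge h-5\}$ therefore contains every mark in this range and is contained in $\{F>h-D\}$.

This set is a union of projections of $O(\ln^5n)$ subsets of $\mathbb R^3$, one for each choice of $z$, two $t$-intervals, a $\lambda$-interval and a $\beta$-interval. Each subset is defined by weak polynomial inequalities whose degrees sum to $O(\ln n)$. A subset of $\mathbb R^3$ defined by such inequalities with degree sum $k$ has $O(k^3)$ components (Milnor, 1964). The projection of each component contains at most one mark, so this range has $O(\ln^8n)$ marks.

Adding the three counts proves the theorem. ∎
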